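\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SC}{S_{\mathrm{C}}}
\newcommand{\SD}{S_{\mathrm{D}}}
\newcommand{\IC}{I_{\mathrm{C}}}
\newcommand{\ID}{I_{\mathrm{D}}}

\title{The Sample Cost of Constant Malicious Noise Tolerance:\\
A Sharp Threshold at Margin $d^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

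\begin{abstract}
Shen showed that halfspaces with margin $\gamma \gtrsim 1/\sqrt d$ over log-concave mixtures can be learned under a constant rate $\eta$ of malicious noise. The proof allows the adversary to inspect all clean samples before choosing the dirty ones. We determine how few samples a guarantee of this kind can use. Already for two Gaussians, and for every $\eta<1/2$, there is a sharp threshold at $\gamma^2\sqrt d=\Phi^{-1}\big(\frac{1}{2(1-\eta)}\big)$. Below it, every learner needs $\Omega(\eta/\gamma^2)$ samples to reach error $0.49$. Above it, $O(1)$ samples suffice. The sample complexity thus falls from $\Omega(\sqrt d)$ to $O(1)$ when the margin grows by one percent. A learner that outputs a halfspace needs $\Omega(\eta/\gamma^2)$ samples on both sides of the threshold to be more reliable than a single sample. Neither bound holds if the adversary must act in order of arrival, which gives a gap of $O(1)$ against $\Omega(\sqrt d)$ between the two usual forms of malicious noise. Our attack leaves the Gram matrix of the training set exactly unchanged.
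\end{abstract}

\section{Introduction}

We consider how much data is needed to learn a halfspace when a constant fraction of the data is supplied by an adversary. Let $D$ be a distribution on $\R^d\times\{-1,1\}$, and let $\err_D(h):=\Pr_{(x,y)\sim D}(h(x)\ne y)$. We identify a vector $w$ with the halfspace $x\mapsto\sign(w\cdot x)$. A learner is \emph{proper} if it outputs such a halfspace. Otherwise it may output any hypothesis, including a randomized one.

Malicious noise \cite{Val85,KL93} is used in two forms, which differ in what the adversary has seen when it acts.

\begin{definition}[Sequential and lookahead malicious noise]
Draw $(x_i^0,y_i^0)$, $i\in[n]$, independently from $D$. Put each index in the dirty set $\SD$ independently with probability $\eta$, and let $\SC:=[n]\setminus\SD$. The learner receives $(x_i,y_i)_{i\in[n]}$, where $(x_i,y_i)=(x_i^0,y_i^0)$ for $i\in\SC$. The other samples are chosen by an adversary who knows $D$. A \emph{sequential} adversary chooses sample $i$ knowing only $\SD\cap[i]$ and the first $i$ draws. A \emph{lookahead} adversary knows $\SD$ and all $n$ draws.
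\end{definition}

The lookahead form appears, for example, in \cite{BBHS22}. It models the poisoning of a data set that already exists. The adversary cannot choose which samples it replaces, and it never sees the test point. Nasty noise \cite{BEK02} can simulate it.

For general $D$, error $\epsilon$ is attainable only if $\eta<\epsilon/(1+\epsilon)$ \cite{KL93}. Talwar \cite{Tal20} combined a margin $\gamma$ with a log-concave mixture assumption and obtained tolerance $\Omega(\gamma)$. Under the same type of assumptions, Shen \cite{She24} reached a constant tolerance with $\widetilde O(d)$ samples, and sketched a reduction to $\widetilde O(1/\gamma^2)$ samples by random projection. Shen states the result for the sequential adversary, but the proof applies unchanged to the lookahead adversary (Section~\ref{sec:shen}).

These sample sizes are far above what clean data would require. Two Gaussians with this margin can be classified from $O(1+1/(d\gamma^4))$ clean samples; see, e.g., \cite{MNS21}. At $\gamma=d^{-1/4}$ this is a constant, whereas $1/\gamma^2=\sqrt d$. We therefore ask: can constant noise tolerance be achieved with $o(1/\gamma^2)$ samples, and if so, how large can the constant be?

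\subsection{Main results}

The first two assumptions are those of \cite{She24}, with the parameter ranges of its main theorem. The third describes the classical two-class Gaussian model. Throughout, $w^*$ is an unknown unit vector.

\begin{assumption}[Large-margin]\label{as:margin}
Almost surely under $D$, $y\,w^*\cdot x\ge\gamma$.
\end{assumption}

\begin{assumption}[Log-concave mixtures]\label{as:mixture}
The law of $x$ is a uniform mixture of $k\le64$ log-concave distributions. Each has a mean of norm at most $2\gamma$ and covariance at most $\frac1dI_d$.
\end{assumption}

\begin{assumption}[Gaussian pair]\label{as:gauss}
The label $y$ is uniform and $x=yz$, where $z\sim N(\gamma w^*,\Sigma)$ is independent of $y$ and $\Sigma\preceq\frac1dI_d$.
\end{assumption}

A Gaussian pair with $\Sigma w^*=0$ satisfies all three assumptions, with $k=2$. Let $\Phi$ be the standard normal distribution function, and put
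\[
s:=\gamma^2\sqrt d,\qquad s_\eta:=\Phi^{-1}\Big(\frac{1}{2(1-\eta)}\Big).
\]
As $\eta\to0$, we have $s_\eta\sim\sqrt{\pi/2}\,\eta$. The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Main result]\label{thm:main}
Let $\eta\in(0,\frac12)$ and $\kappa\in(0,1)$, and suppose that $s\le(1-\kappa)s_\eta$. For every learner that draws $n$ samples, there are a distribution $D$ satisfying Assumptions~\ref{as:margin}--\ref{as:gauss} and a lookahead adversary of rate $\eta$ such that the output $h$ has
\[
\E\,\err_D(h)\ \ge\ \frac12-\frac C\kappa\bigg(\frac{n\gamma^2}{\eta}+\sqrt{\frac nd}\bigg).
\]
In particular, if $\gamma\ge1/\sqrt d$, then expected error $0.49$ requires $n\ge c\kappa^2\eta/\gamma^2$.
\end{theorem}

The constant $s_\eta$ cannot be increased.

\begin{theorem}[Sharpness of the threshold]\label{thm:vote}
For all $\eta\in(0,\frac12)$ and $\kappa>0$ there are $\Delta>0$ and $d_0$ such that the following holds. Suppose that Assumption~\ref{as:gauss} holds with $s\ge(1+\kappa)s_\eta$ and $d\ge d_0$. Against every lookahead adversary of rate $\eta$, the vote $h(x):=\sign\big(\sum_{i}\sign(y_ix_i\cdot x)\big)$ has
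\[
\E\,\err_D(h)\le e^{-2\Delta^2n}+2e^{-d^{1/4}/2}.
\]
\end{theorem}

\begin{remark}[Noise tolerance]
Fix $s>0$ and let $d\to\infty$. For any sample size with $1\ll n\ll1/\gamma^2$, the two theorems show that the optimal lookahead noise tolerance for Gaussian pairs is exactly
\[
1-\frac{1}{2\,\Phi(\gamma^2\sqrt d)}.
\]
At any smaller rate the minimax error tends to $0$, and at any larger rate it tends to $\frac12$. If instead $d^{-1/2}\le\gamma\ll d^{-1/4}$, no constant rate can be tolerated with $o(1/\gamma^2)$ samples.
\end{remark}

The algorithm of \cite{She24} is proper. For proper learners the sample complexity does not fall at the threshold.

\begin{theorem}[Proper learners]\label{thm:proper}
Let $1/\eta\ge3$ be an integer, let $\gamma>0$, and let $n\le\min\{\eta/(48\gamma^2),\,d/576\}$. For every proper learner that draws $n$ samples, there are a distribution $D$ satisfying Assumptions~\ref{as:margin}--\ref{as:gauss} and a lookahead adversary of rate $\eta$ such that
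\[
\Pr\big(\err_D(\hat w)\ge\tfrac12\big)\ \ge\ \eta-2^{-\eta^2/(8\gamma^2)}-e^{-d/128}.
\]
\end{theorem}

\begin{remark}[Failure probability]
Fix $\eta$ and let $d^{-1/4}\ll\gamma\ll1$. On Gaussian pairs, the one-sample rule $\hat w=y_1x_1$ has error $o(1)$ with probability at least $1-\eta-o(1)$; see Appendix~\ref{app:vote}. By Theorem~\ref{thm:proper}, no proper learner is asymptotically more reliable until it has $\eta/(48\gamma^2)$ samples. Other noise rates can be rounded down to the reciprocal of an integer.
\end{remark}

The hard distribution in Theorem~\ref{thm:main} has an unknown covariance. In a slightly smaller range of $\gamma$, the bound holds for spherical Gaussians as well.

\begin{theorem}[Spherical Gaussians]\label{thm:spherical}
Let $\eta\in(0,\frac12)$. For every learner that draws $n$ samples, there are a Gaussian pair with $\Sigma=\frac1dI_d$ and a lookahead adversary of rate $\eta$ such that
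\[
\E\,\err_D(h)\ \ge\ \frac12-C\bigg(\sqrt{\frac{n\gamma^2}{\eta}}+\sqrt{\frac nd}+n\,e^{-c\eta^2/s^2}\bigg).
\]
\end{theorem}

In the usual units, classifying $N(\mu,I_d)$ against $N(-\mu,I_d)$ therefore takes $\Omega(\eta d/\|\mu\|^2)$ samples whenever $1\le\|\mu\|^2\le c\eta\sqrt{d/\log d}$. The rate for clean data is $d/\|\mu\|^4$.

The last theorem uses standard tools. We include it to show that the lower bounds are tight and that they need lookahead. We make no claim about running time in parts 1--3.

\begin{theorem}[Upper bounds]\label{thm:upper}
There is an absolute constant $\eta_0>0$ such that the following holds. Let $\eta\le\eta_0$, $\epsilon\in(0,\frac23)$, $\delta\in(0,1)$, $\ell:=\log(2/\epsilon)$ and $\gamma\ge C\ell/\sqrt d$. Suppose that $D$ satisfies Assumptions~\ref{as:margin} and~\ref{as:mixture}, or Assumption~\ref{as:gauss}. Then error $\epsilon$ is attained with probability $1-\delta$:
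\begin{enumerate}
\item against lookahead, by a proper learner with $O(1/\gamma^2+\log\frac2\delta)$ samples;
\item against a sequential adversary, by a proper learner with $O\big((1+\frac{\ell^2}{d\gamma^4})\log\frac2\delta\big)$ samples;
\item against lookahead when $s\ge\ell$, by an improper learner with $O(\log\frac2\delta)$ samples;
\item against lookahead under Assumption~\ref{as:gauss}, by a polynomial-time proper learner with $O\big(\frac{\eta}{\gamma^2}+\frac{\ell}{d\gamma^4}+\frac1\eta\log\frac2\delta\big)$ samples.
\end{enumerate}
\end{theorem}

Table~\ref{tab:comp} collects the consequences. At $s=s_\eta/2$, with $\eta\le\eta_0$, $\epsilon$ and $\delta$ fixed, a sequential adversary is defeated with $O(1)$ samples, while a lookahead adversary forces $\Omega(\sqrt d)$. Part 4 shows that the linear dependence on $\eta$ in Theorem~\ref{thm:main} is optimal for Gaussian pairs whenever its first term dominates.

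\begin{table}[t]
\centering\small
\caption{Sample complexity under Assumptions~\ref{as:margin} and~\ref{as:mixture}, for large $d$ and $d^{-1/2}\lesssim\gamma\le1$. Here $\eta$, $\epsilon$ and $\delta\le\eta/4$ are small constants, and $c_1,c_2$ depend on them.}
\label{tab:comp}
\begin{tabular}{lcccc}
\toprule
Work & Margin & Adversary & Output & Samples\\
\midrule
\cite{She24} & all & lookahead & halfspace & $\widetilde O(d)$\\
\cite{She24}, sketched & all & lookahead & halfspace & $\widetilde O(1/\gamma^2)$\\
Theorems~\ref{thm:main}, \ref{thm:upper} & $\gamma\le c_1d^{-1/4}$ & lookahead & any & $\Theta(1/\gamma^2)$\\
Theorem~\ref{thm:upper} & $\gamma\ge c_2d^{-1/4}$ & lookahead & any & $O(1)$\\
Theorems~\ref{thm:proper}, \ref{thm:upper} & all & lookahead & halfspace & $\Theta(1/\gamma^2)$\\
Theorem~\ref{thm:upper} & all & sequential & halfspace & $O(1+1/(d\gamma^4))$\\
\bottomrule
\end{tabular}
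\end{table}

\subsection{Overview of our techniques}

The classical argument for malicious noise \cite{KL93} contaminates two distributions until they coincide. Such an adversary is sequential, so by Theorem~\ref{thm:upper} it cannot prove our bounds. We work with the finite sample instead.

\medskip
\noindent{\bfseries 1) Preserving the Gram matrix.}
When the instance is randomly rotated, the training set carries no information beyond its Gram matrix. Our adversary moves the dirty points while keeping every inner product within the training set fixed. Two freedoms remain. The adversary can prescribe the coordinates $\beta_i$ of the dirty points along $w^*$, provided that $\|\beta\|$ is small. It can also turn them partly toward directions in which $D$ has no variance.

\medskip
\noindent{\bfseries 2) Hiding the label of the test point.}
Apart from its norm, the learner sees a test point only through its inner products with the training points. After scaling, each clean point contributes roughly $N(ys,1)$, where $y$ is the test label. For the dirty points, the first freedom controls the mean of this contribution and the second reduces its variance. Together they make the overall law symmetric about zero, which is possible precisely up to $s=s_\eta$. The required shifts have $\E\|\beta\|^2=O(n\gamma^2/\eta)$, so the attack works until $n$ is of order $\eta/\gamma^2$.

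\subsection{Related works}

The method of \cite{Tal20,She24} has been extended to sparse halfspaces \cite{ZS25} and to multiclass classifiers under nasty noise \cite{AZ26}. Zeng and Shen \cite{ZS25} also state a noise-free sample lower bound, but with no restriction on the number of components or on their means. Li \cite{Li26} proves barriers for moment-based certificates, and an error floor that uses $\Theta(1/\eta)$ components. We know of no earlier result showing that noise increases the sample complexity under Assumptions~\ref{as:margin} and~\ref{as:mixture}.

The closest work is that of Canonne, Hopkins, Li, Liu and Narayanan \cite{CHLLN23}. They prove a polynomial gap between oblivious and adaptive contamination for testing whether a Gaussian mean of norm $O(1)$ is zero. They identify the correlation between dirty and clean points as the source of the gap, and the quantity $\eta d/\|\mu\|^2$ occurs in their bounds. They also comment that such gaps appear unlikely in classification. Our results give an unbounded gap for classifying two Gaussians.

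In general, adaptivity costs at most a polynomial in the sample size and in the bit length of a sample \cite{BLMT22,BV24}. Lechner, Bie and Kamath \cite{LBK25} construct a class of distributions on an infinite domain for which it destroys learnability. Blanc, Huang, Malkin and Servedio \cite{BHMS25} compare malicious and nasty noise computationally, and amplify the success probability of learners under nasty noise. By Theorem~\ref{thm:proper}, amplification with dimension-free overhead cannot in general return a single halfspace.

Several ingredients are borrowed. Lemma~\ref{lem:symmetrize} is the classical overlap construction for contamination \cite{Hub64,KL93}. Lemma~\ref{lem:fourier} follows the Fourier approach to mean-shift contamination; see \cite{KG24}. The upper bounds use an empirical process argument of the kind in \cite{LM19}, projection onto the span of a sample as in \cite{BBV06}, and the soft outlier removal of \cite{ABL17,She24}.

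\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and defines the hard distribution. Section~\ref{sec:construction} describes the adversary, and Section~\ref{sec:guarantee} derives Theorem~\ref{thm:main} from its properties. Section~\ref{sec:conclusion} lists open questions. The appendix contains all remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projection onto $V$. The total variation distance between the laws of $A$ and $B$ is $\TV(A;B)$. The diagonal $n\times n$ indicator matrices of $\SC$ and $\SD$ are $\IC$ and $\ID$.

The \emph{signed samples} are $z_i^0:=y_i^0x_i^0$ and $z_i:=y_ix_i$. They form the columns of the $d\times n$ matrices $Z^0$ and $Z$. Our adversaries keep the labels and compute $Z$ without using them. For a Gaussian pair the labels are then independent random bits, so we may regard $Z$ as the learner's whole input. A fresh test sample is written $(yz,y)$, and we set
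\[
G:=(Z^0)^\top Z^0,\qquad t:=\sqrt d\,Z^\top z.
\]

\begin{definition}[Hard distribution]\label{def:hard}
Let $U$ be a uniformly random orthogonal $d\times d$ matrix. Call its first $n+1$ columns $w^*,u_1,\dots,u_n$, and let $V$ be the span of the others. The \emph{flat instance} is the Gaussian pair with target $w^*$ and $\Sigma=\frac1dP_V$. The \emph{spherical instance} has $\Sigma=\frac1dI_d$ instead, and for it we set $V:=(w^*)^\perp$.
\end{definition}

The flat instance satisfies Assumptions~\ref{as:margin}--\ref{as:gauss}. We prove each lower bound on average over $U$, so it also holds for some fixed $U$. The spherical instance is used only for Theorem~\ref{thm:spherical}.

\section{Main Construction}\label{sec:construction}

\subsection{The approach of \cite{She24}}\label{sec:shen}

Shen's analysis has a statistical part and a deterministic part. The statistical part bounds $|\SD|$ and shows that the clean samples have bounded norms, a bounded second moment matrix and dense pancakes. None of these events involves the values of the dirty samples. The deterministic part shows that, on these events, the algorithm succeeds whatever the dirty samples are.

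Any proof of this form yields a guarantee against lookahead. Theorems~\ref{thm:main} and~\ref{thm:proper} therefore limit every such proof, whichever regularity conditions, weights or loss function it uses.

\subsection{Our adversary}

The adversary is given in Algorithm~\ref{alg:adversary}. The parameter $a$ sets how far the dirty points are turned toward the zero-variance directions $u_i$, and $Q$ is the law of their shifts along $w^*$. On the spherical instance we always take $a=0$.

\begin{algorithm}[h]
\caption{Gram-Preserving Adversary}\label{alg:adversary}
\begin{algorithmic}[1]
\REQUIRE $U$, $Z^0$, $\SD$, parameters $\kappa\in(0,1]$ and $a\in[0,1-\kappa]$, a distribution $Q$ on $\R$.
\STATE For $i\in\SC$, set $\beta_i\gets w^*\cdot z_i^0$. For $i\in\SD$, draw $b_i\sim Q$ independently and set $\beta_i\gets\gamma b_i/s$.
\STATE If $\lambda_{\min}(G)<1-\kappa/2$ or $\|\beta\|^2>\kappa/4$, give up and return $Z=Z^0$.
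\STATE Set $K\gets G-\beta\beta^\top-a^2\ID$. Find $\xi_1,\dots,\xi_n\in V$ with Gram matrix $K$ such that $\xi_i=P_Vz_i^0$ for all $i\in\SC$.
\STATE Return the columns $z_i\gets\beta_iw^*+\xi_i+a\,\mathbf 1\{i\in\SD\}\,u_i$.
\end{algorithmic}
\end{algorithm}

Step 3 is carried out by a fixed rule in the coordinates given by $U$, for example by Cholesky factorization and Gram--Schmidt orthogonalization. Hence $\SD$, $\beta$ and the coordinates of $(Z^0,Z,z)$ in this basis are jointly independent of $U$.

For Theorem~\ref{thm:main} we take $a:=s/s_\eta$, together with the following distribution $Q$.

\begin{lemma}\label{lem:symmetrize}
Let $a=s/s_\eta$. There is a distribution $Q$ such that $(1-\eta)N(s,a^2)+\eta Q$ is symmetric about zero and $\eta\,\E_{b\sim Q}\,b^2\le s^2(1+2/\eta)$.
\end{lemma}

\section{Performance Guarantees}\label{sec:guarantee}

In this section we assume that $n\ge1$ and
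\begin{equation}\label{eq:small-n}
\sqrt{n/d}\le\kappa/24.
\end{equation}

\subsection{Deterministic results}

\begin{lemma}\label{lem:gram}
If Algorithm~\ref{alg:adversary} does not give up, then Step 3 is feasible, $z_i=z_i^0$ for all $i\in\SC$, and
\[
Z^\top Z=G,\qquad Z^\top w^*=\beta,\qquad Z^\top P_VZ=K.
\]
\end{lemma}

The algorithm is thus a valid lookahead adversary, and $Z^\top Z=G$ whether or not it gives up.

\subsection{Statistical results}

The first test in Step 2 is passed with high probability.

\begin{lemma}\label{lem:eigen}
On both instances, $\Pr(\lambda_{\min}(G)<1-\kappa/2)\le e^{-\kappa^2d/128}$.
\end{lemma}

Next, any advantage of the learner comes from asymmetry in the law of $t$.

\begin{proposition}\label{prop:reduction}
Run any learner against Algorithm~\ref{alg:adversary}. On the flat instance,
\[
\E\,\err_D(h)\ge\frac12-\frac12\TV\big((G,t);(G,-t)\big)-C\sqrt{n/d}.
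\]
On the spherical instance, the same holds with a further term $-C\gamma$.
\end{proposition}

Our choice of $a$ and $Q$ removes almost all of this asymmetry.

\begin{proposition}\label{prop:symmetry}
Suppose that $s\le(1-\kappa)s_\eta$, and take $a$ and $Q$ from Lemma~\ref{lem:symmetrize}. On the flat instance,
\[
\TV\big((G,t);(G,-t)\big)\le2e^{-\kappa^2d/128}+\frac{30\,n\gamma^2}{\kappa\eta}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If \eqref{eq:small-n} fails, the claimed bound is negative for $C\ge12$. Otherwise, Propositions~\ref{prop:reduction} and~\ref{prop:symmetry} give
\[
\E\,\err_D(h)\ge\frac12-e^{-\kappa^2d/128}-\frac{15\,n\gamma^2}{\kappa\eta}-C\sqrt{\frac nd}.
\]
Since $e^{-v^2/2}\le1/v$ for $v>0$, the exponential term is at most $8/(\kappa\sqrt d)$. This proves the first claim.

If $\gamma\ge1/\sqrt d$, then $n/d\le\theta:=n\gamma^2/\eta$. Expected error at most $0.49$ then forces $\theta+\sqrt\theta\ge\kappa/(100C)$, and so $\theta\ge c\kappa^2$.
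\end{proof}

\section{Conclusion and Open Questions}\label{sec:conclusion}

Against an adversary who sees the whole sample, constant noise tolerance costs $\Theta(1/\gamma^2)$ samples for reliable proper learners. It costs the same for all learners up to a margin of order $d^{-1/4}$, beyond which a constant number of samples is enough.

Three questions remain. We located the threshold exactly for Gaussian pairs, but only up to a constant factor for log-concave mixtures; its dependence on the number of components is open. For spherical Gaussians, we have not determined the sample complexity in the window $1/\sqrt{\log d}\ll s<s_\eta$. Finally, it would be interesting to find the leading constant in front of $\eta/\gamma^2$.

\appendix

\section{Deterministic Results}

\subsection{Proof of Lemma~\ref{lem:symmetrize}}

\begin{proof}
Let $\phi_\pm$ be the density of $N(\pm s,a^2)$. We have $\phi_->\phi_+$ exactly on $(-\infty,0)$, so
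\[
\int(\phi_--\phi_+)_+=2\Phi(s/a)-1=2\Phi(s_\eta)-1=\frac{\eta}{1-\eta}.
\]
Let $Q$ have density $\frac{1-\eta}{\eta}(\phi_--\phi_+)_+$. The mixture then has density $(1-\eta)\max\{\phi_+,\phi_-\}$, which is even.

For the second moment, let $g\sim N(0,1)$ and $F(v):=\E\big[(v+ag)\,|v+ag|\big]$. Then
\[
\eta\,\E_Q\,b^2=(1-\eta)\int_{-\infty}^0b^2(\phi_--\phi_+)(b)\,db=(1-\eta)F(s).
\]
Now $F(0)=0$, and $F'(v)=2\E|v+ag|\le2v+2a$ for $v\ge0$. Hence $F(s)\le s^2+2as$. Finally, $\eta\le2\Phi(s_\eta)-1\le s_\eta$ gives $a\le s/\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}

\begin{proof}
Since $a^2\le1-\kappa$, the tests in Step 2 give $K\succeq\frac\kappa4I_n$. As $\dim V\ge n$, some vectors $\xi_1',\dots,\xi_n'\in V$ have Gram matrix $K$.

For $i\in\SC$ we have $z_i^0=\beta_iw^*+P_Vz_i^0$. Thus, for $i,j\in\SC$,
\[
\xi_i'\cdot\xi_j'=G_{ij}-\beta_i\beta_j=(P_Vz_i^0)\cdot(P_Vz_j^0).
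\]
Two families in $V$ with the same Gram matrix differ by an orthogonal map of $V$. Choose such a map $O$ with $O\xi_i'=P_Vz_i^0$ for $i\in\SC$, and put $\xi_i:=O\xi_i'$ for all $i$. This solves Step 3.

For any solution, Step 4 gives $z_i=z_i^0$ on $\SC$. The three terms in Step 4 lie in mutually orthogonal subspaces, the third being zero on the spherical instance. Therefore $Z^\top w^*=\beta$, $Z^\top P_VZ=K$, and $Z^\top Z=\beta\beta^\top+K+a^2\ID=G$.
\end{proof}

\section{Statistical Results}

\subsection{Proof of Lemma~\ref{lem:eigen}}

\begin{proof}
We have $G\succeq(Z^0)^\top P_VZ^0=\frac1d\Gamma^\top\Gamma$, where $\Gamma$ is a standard Gaussian $p\times n$ matrix and $p=\dim V\ge d-n-1$. By \eqref{eq:small-n},
\[
\sqrt p-\sqrt n\ge\sqrt d-3\sqrt n\ge(1-\kappa/8)\sqrt d.
\]
Apply Lemma~\ref{lem:gaussian} with $v=\kappa\sqrt d/8$, and use $(1-\kappa/4)^2\ge1-\kappa/2$.
\end{proof}

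\subsection{Proof of Proposition~\ref{prop:reduction}}

\begin{proof}
The test label is uniform, and the pair $(Z,x)$ equals $(Z,z)$ or $(Z,-z)$ according to its value. Hence
\[
\E\,\err_D(h)\ge\tfrac12-\tfrac12\TV\big((Z,z);(Z,-z)\big).
\]
Both laws are rotation invariant. By Lemma~\ref{lem:rotation}, they arise from the laws of their Gram matrices through the same random map. Since $Z^\top Z=G$,
\begin{equation}\label{eq:with-norm}
\TV\big((Z,z);(Z,-z)\big)\le\TV\big((G,t,d\|z\|^2);(G,-t,d\|z\|^2)\big).
\end{equation}

It remains to remove the norm. Condition on $U$ and $Z$. The vector $g:=\sqrt d(z-\gamma w^*)$ is standard Gaussian on the range $W$ of $\Sigma$. Choose an $(n+1)$-dimensional subspace $L\subseteq W$ containing $P_Ww^*$ and all $P_Wz_i$. Then $t$ depends on $g$ only through $P_Lg$, and
\[
d\|z\|^2=A+X,\qquad A:=\|\sqrt d\,\gamma w^*+P_Lg\|^2,\qquad X:=\|g-P_Lg\|^2.
\]
The variable $X$ is chi-squared with $\dim W-n-1\ge d/2$ degrees of freedom, and it is independent of $(G,t,A)$. The variance of $A$ is $2(n+1)$ on the flat instance and $2(n+1)+4d\gamma^2$ on the spherical one.

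By Lemma~\ref{lem:shift}, replacing $A$ with $\E A$ changes each law on the right of \eqref{eq:with-norm} by at most $C\sqrt{\operatorname{Var}(A)/d}$ in total variation. After this replacement the third coordinate is independent of $(G,t)$, so it can be dropped.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:symmetry}}

\begin{proof}
On the flat instance $\beta_i=\gamma$ for $i\in\SC$, so $(\SD,\beta)$ is independent of $G$. By Lemma~\ref{lem:symmetrize},
\begin{equation}\label{eq:beta}
\E\|\beta\|^2\le n\gamma^2(2+2/\eta)\le3n\gamma^2/\eta.
\end{equation}
Let $m:=\sqrt d\,\gamma\beta$. Its entries are $m_i=s$ for $i\in\SC$ and $m_i=b_i$ for $i\in\SD$. Let $M:=G-a^2\ID$, and let $\mathcal E$ be the event that $\lambda_{\min}(G)\ge1-\kappa/2$. On $\mathcal E$ we have $M\succeq G-a^2I_n\succeq\frac\kappa2I_n$.

Define a comparison vector $t'$ as follows. Given $(G,\SD,\beta)$, let $t'\sim N(m,M)$ on $\mathcal E$, and let $t'=0$ otherwise.

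\medskip
\noindent{\bfseries Step 1: $t'$ is exactly symmetric.}
Fix $G$ in $\mathcal E$. Since $M=a^2\IC+(G-a^2I_n)$, we may write
\[
t'=(m+a\IC g)+(G-a^2I_n)^{1/2}g'
\]
with independent standard Gaussian vectors $g,g'$. Now average over $\SD$ and the $b_i$. The first summand has independent coordinates with the symmetric law $(1-\eta)N(s,a^2)+\eta Q$. The second summand is symmetric and independent of the first. Hence $(G,t')$ and $(G,-t')$ have the same law.

\medskip
\noindent{\bfseries Step 2: $t$ is close to $t'$.}
Fix $(G,\SD,\beta)$ for which the algorithm does not give up. By Lemma~\ref{lem:gram},
\[
t\sim N(m,K)=N(m,M-\beta\beta^\top).
\]
After centering and whitening by $M^{-1/2}$, the laws of $t$ and $t'$ differ in only one direction. There the variances are $1-\theta$ and $1$, where
\[
\theta:=\beta^\top M^{-1}\beta\le2\|\beta\|^2/\kappa\le\tfrac12.
\]
The Kullback--Leibler divergence is $\frac12(-\theta-\log(1-\theta))\le\theta^2/2$. By Pinsker's inequality, the conditional total variation distance is at most $\theta/2\le\|\beta\|^2/\kappa$.

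By Lemma~\ref{lem:eigen} and Markov's inequality, the algorithm gives up with probability at most $e^{-\kappa^2d/128}+4\E\|\beta\|^2/\kappa$. Together with \eqref{eq:beta}, this yields
\[
\TV\big((G,t);(G,t')\big)\le e^{-\kappa^2d/128}+\frac{15\,n\gamma^2}{\kappa\eta}.
\]
The same bound holds after negating $t$ and $t'$. Step 1 and the triangle inequality finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:vote}}\label{app:vote}

\begin{proof}
Let $v:=d^{1/8}$. Call $z$ \emph{typical} if $w^*\cdot z\ge\gamma-v/\sqrt d$ and $\|z\|\le\gamma+1+v/\sqrt d$. By the Gaussian tail bound and Lemma~\ref{lem:gaussian}, the test point is typical with probability at least $1-2e^{-d^{1/4}/2}$.

Take $d$ large enough that $\gamma\sqrt d>v$, and fix a typical $z$. Each $z\cdot z_i^0$ is Gaussian with mean $\gamma\,w^*\cdot z>0$ and variance at most $\|z\|^2/d$. Hence
\begin{equation}\label{eq:one-vote}
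\Pr(z\cdot z_i^0>0)\ge\Phi(R),\qquad R:=\frac{\gamma(\gamma\sqrt d-v)}{1+\gamma+v/\sqrt d}.
\end{equation}
The ratio $R$ increases with $\gamma$. At $s=(1+\kappa)s_\eta$ it tends to $(1+\kappa)s_\eta$ as $d\to\infty$. So $R\ge(1+\kappa/2)s_\eta$ for $d\ge d_0$. Put
\[
\Delta:=(1-\eta)\,\Phi\big((1+\kappa/2)s_\eta\big)-\tfrac12>0.
\]
Given $z$, the events $\{i\in\SC,\ z\cdot z_i^0>0\}$ are independent, and each has probability at least $\frac12+\Delta$. By Hoeffding's inequality, more than half of them occur except with probability $e^{-2\Delta^2n}$. In that case the vote is correct, whatever the dirty samples are.
\end{proof}

Inequality \eqref{eq:one-vote} also shows that a typical signed sample, used as a halfspace, has error at most $\Phi(-R)$. This tends to zero as $s,d\to\infty$, which justifies the remark after Theorem~\ref{thm:proper}.

\section{Proof of Theorem~\ref{thm:proper}}

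\begin{proof}
Let $J:=1/\eta$. Run Algorithm~\ref{alg:adversary} on the flat instance with $\kappa=1$, $a=0$, and $Q$ the point mass at $-(J-1)s$. Then $\beta_i=\gamma$ on $\SC$ and $\beta_i=-(J-1)\gamma$ on $\SD$.

If $\hat w\cdot w^*\le0$, then $\hat w\cdot z$ is Gaussian with nonpositive mean, and
\[
\err_D(\hat w)\ge\Pr(\hat w\cdot z<0)+\tfrac12\Pr(\hat w\cdot z=0)\ge\tfrac12.
\]
It thus suffices to bound $\Pr(\hat w\cdot w^*\le0)$ from below. We explain one training set by $J$ different targets whose sum is zero.

Color each index uniformly from $[J]$, independently of each other and of $G$. Each color class $S_j$ has the law of $\SD$. Let $\beta^{(j)}$ be the vector $\beta$ that results from $\SD=S_j$. Every index is dirty for exactly one $j$, so $\sum_j\beta^{(j)}=0$.

Let $N:=\eta^2/(8\gamma^2)$, so that $N\ge6\eta n$. Let $\mathcal F$ be the event that $\lambda_{\min}(G)\ge\frac12$ and $|S_j|\le N$ for all $j$. By Lemmas~\ref{lem:eigen} and~\ref{lem:chernoff},
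\[
\Pr(\mathcal F)\ge1-J2^{-N}-e^{-d/128}.
\]
On $\mathcal F$ we have $\|\beta^{(j)}\|^2\le n\gamma^2+J^2\gamma^2N\le\frac14$, so the algorithm gives up for no $j$.

Fix $G$ and a coloring in $\mathcal F$. Let $p_j$ be the conditional probability that $\hat w\cdot w^*\le0$, given $G$ and $\SD=S_j$. Under this conditioning, Lemma~\ref{lem:gram} shows that $(Z,w^*)$ has the rotation-invariant law with
\begin{equation}\label{eq:world}
Z^\top Z=G,\qquad Z^\top w^*=\beta^{(j)},\qquad\|w^*\|=1.
\end{equation}

Choose any $d\times n$ matrix $Y$ with $Y^\top Y=G$. The numbers
\[
r_j:=\big(1-(\beta^{(j)})^\top G^{-1}\beta^{(j)}\big)^{1/2}
\]
lie in $[1/\sqrt2,1]$. Since $J\ge3$, each is less than the sum of the others, so they are the side lengths of a closed planar polygon. As $d-n\ge2$, there are vectors $v_j$ orthogonal to the columns of $Y$ with $\|v_j\|=r_j$ and $\sum_jv_j=0$. Put
\[
w_j:=YG^{-1}\beta^{(j)}+v_j.
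\]
Each pair $(Y,w_j)$ satisfies \eqref{eq:world}, and $\sum_jw_j=0$.

Apply one uniformly random orthogonal matrix $O$ to all of these, and run the learner once on $OY$. By Lemma~\ref{lem:rotation}, $p_j=\Pr(\hat w\cdot Ow_j\le0)$. The $J$ inner products sum to zero, so $\sum_jp_j\ge1$. Averaging over $G$ and the coloring gives $J\Pr(\hat w\cdot w^*\le0)\ge\Pr(\mathcal F)$, which implies the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:spherical}}

The spherical instance has no zero-variance directions, so the adversary can only shift means. The following lemma replaces Lemma~\ref{lem:symmetrize}.

\begin{lemma}\label{lem:fourier}
There is a distribution $Q$ with $\eta\,\E_Q\,b^2\le Cs^2/\eta$ and the following property. If $B\sim(1-\eta)\delta_s+\eta Q$ and $g\sim N(0,\frac12)$ are independent, then $\TV(B+g;\,-B-g)\le Ce^{-c\eta^2/s^2}$.
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals $1$ on $[-1,1]$. Let
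\[
T:=\frac{\eta}{s\|\psi'\|_1},\qquad\psi_T(b):=T\psi(Tb),\qquad f(b):=\psi_T(b+s)-\psi_T(b-s).
\]
The function $f$ is odd, and $f(b)=\int_{-s}^s\psi_T'(b+v)\,dv$. Therefore
\[
\int f_+=\tfrac12\|f\|_1\le sT\|\psi'\|_1=\eta,\qquad
\int b^2|f(b)|\,db\le C\Big(\frac sT+s^3T\Big)\le\frac{C's^2}{\eta}.
\]
Define $\eta Q$ to be the measure with density $(1-\eta)f_+$, plus an atom at zero that brings its total mass to $\eta$.

Since $f_+(b)-f_+(-b)=f(b)$, the law of $B$ minus the law of $-B$ equals
\[
(1-\eta)(\delta_s-\delta_{-s}+f)=(1-\eta)(\delta_s-\delta_{-s})*(\delta_0-\psi_T).
\]
Let $\phi$ be the density of $g$, and let $\zeta:=\phi-\phi*\psi_T$. The distance in the lemma is then at most $\|\zeta\|_1$.

The transform $\hat\zeta(\omega)=e^{-\omega^2/4}(1-\hat\psi(\omega/T))$ vanishes on $[-T,T]$. For $T\ge1$, the Cauchy--Schwarz inequality and Plancherel's identity give
\[
\|\zeta\|_1\le C(\|\hat\zeta\|_2+\|\hat\zeta'\|_2)\le C'e^{-T^2/8}.
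\]
For $T<1$, the claimed bound holds trivially once its constant is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spherical}]
We may assume $n\gamma^2\le\eta$ and $n\le d/576$, since otherwise the bound is negative for large $C$. Run Algorithm~\ref{alg:adversary} on the spherical instance with $\kappa=1$, $a=0$, and $Q$ from Lemma~\ref{lem:fourier}.

Now $\beta_i\sim N(\gamma,1/d)$ for $i\in\SC$, so $\E\|\beta\|^2\le n/d+Cn\gamma^2/\eta$. By Lemma~\ref{lem:eigen} and Markov's inequality, the algorithm gives up with probability $O(n/d+n\gamma^2/\eta)$. Otherwise, Lemma~\ref{lem:gram} shows that $t\sim N(\sqrt d\,\gamma\beta,G)$ given $(G,\SD,\beta)$.

Let $m_i:=s$ for $i\in\SC$ and $m_i:=b_i$ for $i\in\SD$. Let $t'\sim N(m,G)$ if $\lambda_{\min}(G)\ge\frac12$, and let $t'=0$ otherwise. When the algorithm does not give up, Pinsker's inequality bounds the conditional distance between $t$ and $t'$ by $\|\sqrt d\,\gamma\beta-m\|$. This norm has expectation at most $\gamma\sqrt n$. Hence
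\[
\TV\big((G,t);(G,t')\big)\le C\big(n/d+n\gamma^2/\eta\big)+\gamma\sqrt n.
\]

The vector $m$ is independent of $G$, and its coordinates are independent copies of $B$. Given $G\succeq\frac12I_n$, the vector $t'$ is therefore the sum of two independent vectors. One has independent coordinates distributed as $B+g$, and the other has law $N(0,G-\frac12I_n)$. By Lemma~\ref{lem:fourier},
\[
\TV\big((G,t');(G,-t')\big)\le Cne^{-c\eta^2/s^2}.
\]
Combine these bounds with Proposition~\ref{prop:reduction}. Each of $\gamma$, $\gamma\sqrt n$ and $n\gamma^2/\eta$ is at most $\sqrt{n\gamma^2/\eta}$, so the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

A log-concave distribution has convex support, so under Assumption~\ref{as:margin} the label is constant on each component. Thus, under either hypothesis of the theorem, $z=yx$ is a uniform mixture of at most $64$ log-concave distributions with covariances at most $\frac1dI_d$. Their means $\mu_j$ satisfy $w^*\cdot\mu_j\ge\gamma$ and $\|\mu_j\|\le2\gamma$. By Lemma~\ref{lem:tail} and $\ell\ge1$, every unit vector $w$ satisfies
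\begin{equation}\label{eq:enough}
\min_jw\cdot\mu_j\ge2\ell/\sqrt d\quad\Longrightarrow\quad\err_D(w)\le e^{1-2\ell}\le\epsilon.
\end{equation}

\begin{lemma}\label{lem:erm}
There is an absolute constant $C_1\ge8$ with the following property. Let $z$ be a uniform mixture of at most $64$ distributions with means $\mu_j$, whose covariances have norm at most $1/d$ and trace at most $\tau$. Suppose that some unit vector $u$ has $\min_ju\cdot\mu_j\ge\rho\ge C_1/\sqrt d$. Draw $n\ge C_1(\tau/\rho^2+\log\frac2\delta)$ samples with lookahead noise of rate at most $2^{-11}$. With probability $1-\delta$, every unit vector $\hat w$ that minimizes $|\{i:w\cdot z_i<\rho/2\}|$ has $\min_j\hat w\cdot\mu_j\ge\rho/4$.
\end{lemma}

\begin{proof}
Write $z_i^0=\mu_{j(i)}+e_i$, where $j(i)$ is the component of draw $i$. Let
\[
F:=\sup_{\|w\|\le1}\frac1n\sum_{i=1}^n\min\{1,\,4|w\cdot e_i|/\rho\}.
\]
By symmetrization and contraction, $\E F\le\frac4\rho\big(1/\sqrt d+2\sqrt{\tau/n}\big)$, which is at most $2^{-11}$ for large $C_1$. By the inequalities of McDiarmid and Hoeffding, the following hold together with probability $1-\delta$: $F\le2^{-10}$; $|\SD|\le2^{-10}n$; and each component supplies at least $2^{-7}n$ draws.

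For each unit $w$, all but $2^{-9}n$ indices are then clean and satisfy $|w\cdot e_i|<\rho/4$. So the objective at $u$ is at most $2^{-9}n$. If $w\cdot\mu_j<\rho/4$ for some $j$, the objective at $w$ is at least $(2^{-7}-2^{-9})n$, and $w$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Parts 1, 2 and 4 use only $\eta\le2^{-11}$. The value of $\eta_0$ is fixed in part 3.

\medskip
\noindent{\bfseries Part 1.}
Apply Lemma~\ref{lem:erm} with $u=w^*$, $\rho=\gamma$ and $\tau=1$, and then use \eqref{eq:enough}.

\medskip
\noindent{\bfseries Part 2.}
Let $\rho:=C_1\ell/\sqrt d$ and $m:=\lceil C_2(1+\ell^2/(d\gamma^4))\rceil$, for a large absolute constant $C_2$. Let $\bar\mu=\sum_j\lambda_j\mu_j$ be the point of least norm in the convex hull of the means. Then $\|\bar\mu\|\le2\gamma$, and $\bar\mu\cdot\mu_j\ge\|\bar\mu\|^2\ge\gamma^2$ for all $j$.

Consider a block of $m$ samples. With probability at least $0.9$, it contains at least $m/128$ clean samples from each component. Let $\hat\mu_j$ be the average of those from component $j$, and write $\sum_j\lambda_j\hat\mu_j=\bar\mu+e$. Given the dirty set and the components of the draws, $e$ has mean zero and covariance at most $\frac{128}{md}I_d$. By Chebyshev's inequality, with probability at least $0.8$ we have $\|e\|\le36/\sqrt m$ and $|e\cdot\mu_j|\le\gamma^2/2$ for all $j$. The unit vector $u$ in the direction of $\bar\mu+e$ then satisfies
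\[
\min_ju\cdot\mu_j\ge\frac{\gamma^2/2}{2\gamma+36/\sqrt m}\ge\min\Big\{\frac\gamma8,\ \frac{\gamma^2\sqrt m}{144}\Big\}\ge\rho.
\]

The learner first draws $T:=\lceil\log_2(2/\delta)\rceil$ blocks and forms the span $L$ of all instances received. The events above are independent across blocks, so $L$ contains such a $u$ with probability at least $1-\delta/2$.

Because the adversary is sequential, all later draws and dirty indices are independent of $L$. The learner projects the later samples onto $L$, where each component has covariance of trace at most $\tau=mT/d$. It then applies Lemma~\ref{lem:erm} inside $L$, with failure probability $\delta/2$. This takes $O(mT)$ further samples. The output $\hat w\in L$ has $\hat w\cdot\mu_j=\hat w\cdot P_L\mu_j\ge\rho/4$ for all $j$, and \eqref{eq:enough} applies.

\medskip
\noindent{\bfseries Part 3.}
Suppose that $s\ge\ell$. On clean data, part 2 reaches error $\epsilon/3$ with probability $0.9$ from $n_0$ samples, where $n_0$ is an absolute constant. Set $\eta_0:=\min\{2^{-11},1/(10n_0)\}$. Run this learner on $T$ disjoint groups of $n_0$ samples, and output the majority vote.

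Call a group good if it has no dirty index and its hypothesis has error at most $\epsilon/3$. Groups are good independently with probability at least $0.8$, whatever the adversary does. For $T=O(\log\frac2\delta)$, at least $3T/4$ groups are good with probability $1-\delta$. The vote can then err only where at least a third of the good hypotheses err. By Markov's inequality, its error is at most $\epsilon$.

\medskip
\noindent{\bfseries Part 4.}
Let $B:=1+3\gamma\sqrt n$. By Lemmas~\ref{lem:gaussian} and~\ref{lem:chernoff}, except with probability $2e^{-n/2}+e^{-\eta n/3}\le\delta$,
\[
\|Z^0\|\le B,\qquad\sum_i|w^*\cdot z_i^0-\gamma|\le\frac{2n}{\sqrt d},\qquad|\SD|\le2\eta n.
\]
The indicator of $\SC$ is then feasible for the convex program
\[
q\in[0,1]^n,\qquad\sum_iq_i\ge(1-2\eta)n,\qquad\sum_iq_iz_iz_i^\top\preceq B^2I_d.
\]
This is soft outlier removal, which is solvable in polynomial time \cite{ABL17,She24}. Take any feasible $q$, and output $\hat w:=v/\|v\|$ with $v:=\sum_iq_iz_i$.

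By the Cauchy--Schwarz inequality, $\|\sum_{i\in A}q_iz_i\|\le B\sqrt{|A|}$ for every $A\subseteq[n]$. Thus $\|v\|\le B\sqrt n$, and for $n\ge32\eta/\gamma^2$,
\[
w^*\cdot v\ge(1-4\eta)n\gamma-\frac{2n}{\sqrt d}-B\sqrt{2\eta n}\ge\frac{n\gamma}{2}.
\]
It follows that $\hat w\cdot w^*\ge\frac18\min\{1,\gamma\sqrt n\}$. The Gaussian tail bound gives
\[
\err_D(\hat w)\le\exp\big(-\min\{d\gamma^2,\,nd\gamma^4\}/128\big),
\]
which is at most $\epsilon$ once $n\ge128\ell/(d\gamma^4)$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Gaussian matrices and vectors; see \cite{DS01}]\label{lem:gaussian}
Let $\Gamma\in\R^{p\times n}$ and $g\in\R^p$ have independent standard normal entries, and let $v\ge0$. Each of the events $\|\Gamma\|>\sqrt p+\sqrt n+v$ and $\|g\|>\sqrt p+v$ has probability at most $e^{-v^2/2}$. If $p\ge n$, the same holds for the event $\sigma_{\min}(\Gamma)<\sqrt p-\sqrt n-v$.
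\end{lemma}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
If $X$ is binomial with mean $m$, then $\Pr(X\ge2m)\le e^{-m/3}$. Moreover, $\Pr(X\ge N)\le2^{-N}$ for every $N\ge6m$.
\end{lemma}

\begin{lemma}[Log-concave tails \cite{LV07}]\label{lem:tail}
Linear images of log-concave distributions are log-concave. If $X$ is a real log-concave variable with variance at most $\sigma^2$, where $\sigma>0$, then $\Pr(|X-\E X|\ge\alpha\sigma)\le e^{1-\alpha}$ for all $\alpha>0$.
\end{lemma}

\begin{lemma}[Rotation invariance]\label{lem:rotation}
Let $Y$ be a random $d\times m$ matrix, $m\le d$, whose law is invariant under left multiplication by orthogonal matrices. Then $Y$ has the law of $O\,Y_0$, where $Y_0$ is $(Y^\top Y)^{1/2}$ padded with zero rows and $O$ is an independent uniformly random orthogonal matrix.
\end{lemma}

\begin{proof}
By invariance, $Y$ has the law of $OY$. Given $Y$, we have $Y=O'Y_0$ for some orthogonal $O'$, and $OO'$ is uniform.
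\end{proof}

\begin{lemma}[Shifts of a chi-squared variable]\label{lem:shift}
If $X$ is chi-squared with $p\ge2$ degrees of freedom, then $\TV(X+v;X)\le C|v|/\sqrt p$ for all $v\in\R$.
\end{lemma}

\begin{proof}
The density $f$ of $X$ is unimodal, so $\int|f(x+v)-f(x)|\,dx\le2|v|\max f$. Stirling's formula gives $\max f=O(1/\sqrt p)$.
\end{proof}

\end{document}
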